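# Boltzmann Projection from a Single Jensen Step: Target Matching, Support Gaps, and One-Shot Replacement for KL-Regularized RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu, Wei, Lin, Qiu, and Xiong characterize the weighted supervised fine-tuning (SFT) objectives whose induced policy solves KL-regularized reinforcement learning with verifiable rewards (RLVR). This note proves their projection theorem and its converse from one application of Jensen's inequality. The RLVR value of an induced policy is the expected logarithm of an importance ratio, scaled by the temperature. Moving the logarithm outside the expectation gives the optimal policy, the matching weights, the cost of a mismatch, and the cost of missing support in the same line. The end-to-end one-shot bound follows, and a first-derivative check replaces the Taylor estimates behind its transfer constant. The tools are classical. The simplification is that one calculation replaces several.

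## 1 Introduction

RLVR trains a language model on outputs that a verifier can check, with a KL penalty toward a reference policy. Online training must keep generating those outputs. Weighted SFT generates them once and fits a weighted likelihood, so it matters which samplers and weights lead to the RLVR optimum.

Shu et al. [1] answer this question. Reference rollouts weighted by $e^{r/\beta}/Z$ induce the optimum (their Theorem 3). For a general sampler, coverage and density-ratio weights are necessary and sufficient (their Theorem 4). We take these two statements together as their main theorem. We also prove that the Boltzmann policy is optimal, since the meaning of the theorem depends on that fact.

Existing derivations first solve the RLVR problem and then compare a weighted likelihood with the solution [1–4]. This note evaluates the RLVR objective directly at an arbitrary sampler–weight pair. The calculation is the evidence lower bound of variational inference [5, 6], with the support of the proposal kept explicit. Its equality case is the matching law (Section 3), and its middle term is the support gap (Section 4). The proof uses no preliminary lemma and only one inequality, $\log t\le t-1$.

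The earlier proofs are already short, so the saving on the population theorem is modest. Section 6 records which steps are removed and which are unchanged.

## 2 RLVR Values and Induced Policies

Fix a prompt distribution, a reference policy $\pi_{\rm ref}$, a temperature $\beta>0$, and a measurable reward $r(x,y)\in[r_{\min},r_{\max}]$. We suppress the prompt $x$ when it is fixed. The prompt value and the RLVR objective are

$$
J_x(\pi)\triangleq\mathbb E_\pi[r]-\beta D_{\rm KL}(\pi\|\pi_{\rm ref}),
\qquad
\mathcal J_{\rm RL}(\pi)\triangleq\mathbb E_x[J_x(\pi)].
\tag{1}
$$

A *sampler–weight pair* consists of a policy $q$ and a measurable weight $w\ge0$ with $0<\bar w\triangleq\mathbb E_q[w]<\infty$. Its induced policy and its loss on a model class $\{\pi_\theta:\theta\in\Theta\}$ are

$$
\tilde\pi_w\triangleq\frac{qw}{\bar w},
\qquad
\mathcal L_{q,w}(\theta)\triangleq\mathbb E_x\mathbb E_q[-w\log\pi_\theta].
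\tag{2}
$$

Every policy $\pi$ is induced by some pair, namely $(\pi,1)$. Finally, set

$$
Z\triangleq\mathbb E_{\pi_{\rm ref}}[e^{r/\beta}],
\qquad
\pi^*\triangleq\frac{\pi_{\rm ref}\,e^{r/\beta}}{Z},
\qquad
F(\theta)\triangleq\mathbb E_x[D_{\rm KL}(\pi^*\|\pi_\theta)].
\tag{3}
$$

Bounded rewards give $\beta\log Z\in[r_{\min},r_{\max}]$. No optimality property of $\pi^*$ is assumed.

The completion space may be any measurable space. We identify policies with their densities under a base measure, which is counting measure for text. The promptwise statements lose no generality, because $q+\pi_{\rm ref}$ can serve as the base measure. Statements about likelihoods use the common base measure that defines $\log\pi_\theta$. We put $\log0=-\infty$.

## 3 Boltzmann Projection as an Equality Case

Theorem 1 contains Proposition 2, Theorems 3 and 4, and Corollary 5 of [1] (proof in Appendix A).

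**Theorem 1 (Boltzmann Projection and Target Matching).**

**(a)** *For each prompt and each sampler–weight pair, the following are equivalent:*

1. *$\tilde\pi_w$ maximizes $J_x$ over all policies.*
2. *$\tilde\pi_w=\pi^*$.*
3. *$\pi^*\ll q$ and, $q$-almost surely,*

$$
w=\bar w\,\frac{\pi^*}{q}=\bar w\,\frac{\pi_{\rm ref}}{q}\,\frac{e^{r/\beta}}{Z}.
\tag{4}
$$

**(b)** *Every pair satisfies the following identity in $[0,\infty]$:*

$$
\mathcal J_{\rm RL}(\pi^*)-\mathcal J_{\rm RL}(\tilde\pi_w)
=\beta\,\mathbb E_x[D_{\rm KL}(\tilde\pi_w\|\pi^*)].
\tag{5}
$$

**(c)** *For $q=\pi_{\rm ref}$, the matching weights are exactly the positive promptwise multiples of $w^\star\triangleq e^{r/\beta}/Z$, up to null sets, and $w^\star$ has mean one. If $\pi^*$ has finite entropy, meaning $\mathbb E_x\mathbb E_{\pi^*}|\log\pi^*|<\infty$, then for every model class*

$$
\arg\min_\theta\mathcal L_{\pi_{\rm ref},w^\star}(\theta)=\arg\min_\theta F(\theta).
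\tag{6}
$$

The proof draws one rollout from $\tilde\pi_w$ and uses it to estimate $Z$ by importance sampling. If $T$ is the estimate, the RLVR value is $\beta\,\mathbb E\log T$. Value is lost when $T$ fluctuates, or when its mean falls below $Z$ because some completions are never drawn. The matching pairs are those for which the estimate is exact.

**Remark.** Finite entropy is implicit in [1], whose proof of (6) discards the entropy as an additive constant. It holds for bounded-length text over a finite vocabulary, and it cannot simply be dropped. Take one prompt, $r=0$, and $\pi_{\rm ref}(n)\propto1/(n\log^2n)$ for $n\ge2$. Let the class consist of $\pi_{\rm ref}$ and the policy obtained by exchanging its first two masses. Both losses are infinite, but only $\pi_{\rm ref}$ minimizes $F$.

## 4 Finite One-Shot Consequences

A stored dataset limits the completions that can receive weight. The proof of Theorem 1 already computes the cost of this restriction, which is Theorem 6 of [1] (proof in Appendix A).

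**Corollary 2 (Support Gap).** *Fix a prompt and a measurable set $A$ with $\pi^*(A)>0$. Then*

$$
\min_{Q:\,Q(A)=1}\bigl[J_x(\pi^*)-J_x(Q)\bigr]=\beta\log\frac1{\pi^*(A)},
\tag{7}
$$

*and the minimum is attained at $\pi^*(\cdot\mid A)$.*

Fitting a model adds estimation and optimization errors. Write $\mathcal L\triangleq\mathcal L_{\pi_{\rm ref},w^\star}$. Given $M$ prompts with $N$ reference rollouts each, let $\tilde{\mathcal L}$ be the sample average of $-w^\star\log\pi_\theta$. Let $\hat{\mathcal L}$ be the same average with each $Z(x)$ replaced by that prompt's sample mean of $e^{r/\beta}$. We take these losses to be real-valued, so that the residuals of [1] are defined for an output $\hat\theta\in\Theta$:

$$
\Delta_{\rm gen}\triangleq\sup_\Theta|\mathcal L-\tilde{\mathcal L}|,
\qquad
\Delta_{\rm norm}\triangleq\sup_\Theta|\tilde{\mathcal L}-\hat{\mathcal L}|,
\qquad
\varepsilon_{\rm opt}\triangleq\hat{\mathcal L}(\hat\theta)-\inf_\Theta\hat{\mathcal L}.
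$$

The next statement is Theorem 9 of [1]. Proposition 4 then supplies its constant (proofs in Appendix B).

**Corollary 3 (End-to-End Gap).** *If $\mathbb E_x[D_{\rm KL}(\pi_{\hat\theta}\|\pi^*)]\le\kappa F(\hat\theta)$ for some $\kappa\ge1$, then*

$$
\mathcal J_{\rm RL}(\pi^*)-\mathcal J_{\rm RL}(\pi_{\hat\theta})
\le\beta\kappa\Bigl(\inf_\Theta F+2\Delta_{\rm gen}+2\Delta_{\rm norm}+\varepsilon_{\rm opt}\Bigr).
\tag{8}
$$

**Proposition 4 (Logarithmic Value Transfer).** *If a policy satisfies $\pi\le B\pi^*$ at a prompt, with $B\ge1$, then at that prompt*

$$
D_{\rm KL}(\pi\|\pi^*)\le(1+\log B)\,D_{\rm KL}(\pi^*\|\pi).
\tag{9}
$$

**Remark.** Proposition 17 of [1] assumes $|\pi^*/\pi-1|\le\rho<1$ and obtains the constant $\kappa_\rho=(1+b)/(1-a)$, where

$$
a=\frac{\rho}{3(1-\rho)^2}<1,\qquad b=\frac{2\rho}{3(1-\rho)^3}.
$$

That hypothesis allows $B=1/(1-\rho)$. Hence (9) implies their bound, since

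$$
1+\log B\le B=1+\frac{\rho}{1-\rho}\le1+a+b\le\kappa_\rho .
$$

**Remark.** Suppose $\pi_{\hat\theta}\le e^\tau\pi_{\rm ref}$ with $\tau\ge0$, and write $\Delta r=r_{\max}-r_{\min}$. Because $\pi_{\rm ref}\le e^{\Delta r/\beta}\pi^*$, the prefactor in (8) can be taken to be

$$
\beta\kappa=\beta(1+\tau)+\Delta r
$$

at every temperature. The corresponding sufficient condition in [1] requires $\Delta r/\beta+\tau<\log2$.

## 5 Related Work and Attribution

**Weighted likelihood for regularized RL.** Policy fitting with exponentiated rewards goes back at least to reward-weighted regression [7]. Du et al. [2] derive reference-sampled weighted SFT as a forward-KL fit to the RLHF optimum. Mu et al. [3] treat multi-turn trajectories, with separate theorems for the optimizer, the value identity, and the change of measure. Fan [4] finds the optimizer by a Lagrange multiplier and then expands the forward KL. The formulations in Theorem 1 and Corollaries 2 and 3 are those of Shu et al. [1].

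**Variational inference and importance sampling.** The Jensen step is the standard derivation of the evidence lower bound [5]. Its reading as the expected logarithm of an importance estimate appears in Burda et al. [8]. Korbak et al. [6] identify the KL-regularized objective as such a bound. That the estimate becomes exact for a proposal proportional to the integrand is the classical zero-variance principle [9]. Dymetman [10] is closest in aim to this note, deriving the optimizer and other exponential-family results from one KL identity together with nonnegativity of KL.

**Divergence comparison.** Proposition 4 uses the functional-domination method of Sason and Verdú [11]. Their Theorem 6 gives the smaller constant $(B\log B-B+1)/(B-1-\log B)$ under bounded likelihood ratios. We use a relaxation because it has a short proof and makes the dependence on temperature explicit.

## 6 Discussion and Limits

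The table compares the two arguments. Equation (10) is the Jensen line in Appendix A.

| Statement in [1] | Argument in [1] | Argument here |
|---|---|---|
| Optimizer and matching law | KL decomposition, Gibbs' inequality, then a separate comparison of policies | Equality case of (10) |
| Mismatch gap | The same KL decomposition | Difference between the ends of (10) |
| Support gap | A second KL decomposition and Gibbs' inequality again | (10) without its last step |
| Transfer constant | Two Taylor expansions with third-order remainders, compared through $\chi^2$ | Sign of one first derivative |

Three steps are not shortened: dividing by $q$ to obtain (4), removing an additive constant to obtain (6), and the empirical-risk comparison in (8). Each already takes about one line. Jensen's inequality is also the usual source of Gibbs' inequality, so this is not a new proof of the Gibbs variational principle. The claim is that the theorem and its value and support consequences need that argument only once, applied directly to the weighted sampler.

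## Appendix A: Projection and Support Proofs

**Proof of Theorem 1.** Fix a prompt and a pair. Let $S=\{qw>0\}$, draw $Y\sim\tilde\pi_w$, and set

$$
T\triangleq\frac{\pi_{\rm ref}(Y)\,e^{r(Y)/\beta}}{\tilde\pi_w(Y)}=Z\,\frac{\pi^*(Y)}{\tilde\pi_w(Y)}.
$$

Then

$$
\boxed{\;J_x(\tilde\pi_w)=\beta\,\mathbb E\log T\;\le\;\beta\log\mathbb ET=\beta\log\bigl(Z\pi^*(S)\bigr)\;\le\;\beta\log Z.\;}
\tag{10}
$$

The first equality is definition (1). If $\tilde\pi_w\not\ll\pi_{\rm ref}$, both of its sides are $-\infty$ and the first inequality is immediate. Otherwise $m\triangleq\mathbb ET>0$, and that inequality is the expectation of $\log T\le\log m+T/m-1$, which is strict unless $T=m$.

(a) Equality holds throughout (10) exactly when $\pi^*(S)=1$ and $T=Z$ almost surely, that is, when $\tilde\pi_w=\pi^*$. Every policy, including $\pi^*$, is induced by a pair. Thus the maximum of $J_x$ is $\beta\log Z$, and conditions 1 and 2 are equivalent.

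Condition 2 says that $qw=\bar w\pi^*$ almost everywhere. On $\{q=0\}$ this equation is $\pi^*\ll q$, and on $\{q>0\}$ it is (4). So it is equivalent to condition 3.

(b) The ends of (10) differ by $\beta\,\mathbb E\log(Z/T)=\beta D_{\rm KL}(\tilde\pi_w\|\pi^*)$. Average over prompts.

(c) For $q=\pi_{\rm ref}$, coverage is automatic and (4) reads $w=\bar w\,w^\star$. Since $\pi_{\rm ref}w^\star=\pi^*$, the weight $w^\star$ has mean one, and

$$
F(\theta)=\mathcal L_{\pi_{\rm ref},w^\star}(\theta)+\mathbb E_x\mathbb E_{\pi^*}[\log\pi^*].
\tag{11}
$$

The last term is finite and independent of $\theta$, which gives (6). ∎

**Proof of Corollary 2.** If $Q(A)=1$, then $Q$ is induced by the pair $(Q,\mathbf 1_A)$, for which $S\subseteq A$. Hence (10) gives $J_x(Q)\le\beta\log Z+\beta\log\pi^*(A)$. For $Q=\pi^*(\cdot\mid A)$, the ratio $T$ is the constant $Z\pi^*(A)$, so equality holds. ∎

## Appendix B: One-Shot and Value-Transfer Proofs

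**Proof of Corollary 3.** If $\inf_\Theta F=\infty$, there is nothing to prove. Otherwise $F$ and $\mathcal L$ are both finite at some $\theta_0$. Then $\log\pi^*=\log(\pi^*/\pi_{\theta_0})+\log\pi_{\theta_0}$ is integrable under the prompt distribution and $\pi^*$, so (11) applies.

Since $|\mathcal L-\hat{\mathcal L}|\le\Delta_{\rm gen}+\Delta_{\rm norm}$, every $\theta\in\Theta$ satisfies

$$
F(\hat\theta)-F(\theta)=\mathcal L(\hat\theta)-\mathcal L(\theta)\le2\Delta_{\rm gen}+2\Delta_{\rm norm}+\varepsilon_{\rm opt}.
$$

By (5) for the pair $(\pi_{\hat\theta},1)$, the value gap is at most $\beta\kappa F(\hat\theta)$. Substitute the last display and take the infimum over $\theta$. ∎

**Proof of Proposition 4.** Put $\kappa=1+\log B$ and

$$
f(t)=t\log t-t+1,\qquad h(t)=t-1-\log t .
$$

Under $\pi^*$, the ratio $\pi/\pi^*$ lies in $[0,B]$ and has mean one. Therefore

$$
D_{\rm KL}(\pi\|\pi^*)=\mathbb E_{\pi^*}f(\pi/\pi^*),
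\qquad
D_{\rm KL}(\pi^*\|\pi)=\mathbb E_{\pi^*}h(\pi/\pi^*),
$$

and it suffices to show $f\le\kappa h$ on $[0,B]$. At zero, $h$ is infinite. For $t>0$ with $t\ne1$,

$$
(\kappa h-f)'(t)=\Bigl(1-\frac1t\Bigr)\bigl(\kappa-c(t)\bigr),
\qquad
c(t)\triangleq\frac{t\log t}{t-1}.
$$

For $t<1$, the inequality $\log(1/t)\le1/t-1$ gives $c(t)\le1\le\kappa$. For $1<t\le B$, we have $c(t)=\log t+\frac{\log t}{t-1}\le\kappa$. Thus $\kappa h-f$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,B]$. It vanishes at $1$, so it is nonnegative. ∎
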